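# Almost sure turnpike property with polynomial rates for variational problems with vector-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate minimizers of autonomous variational problems on long intervals with fixed end points. The integrand $f(x,u)$ is Borel, locally bounded, coercive in $x$ and superlinear in $u$. It need not be convex or continuous. Under a one-sided differentiability condition along rays in the variable $u$, we prove that for almost every bounded $C^q$ potential $\varphi$, in the sense of prevalence, $f+\varphi$ has a stable turnpike property in the Hausdorff metric. If $q$ is finite and the radial condition holds with a Hölder exponent, we obtain polynomial rates with explicit exponents. We also prove that the turnpike property is generic in the whole of Zaslavski's space of continuous integrands convex in $u$. Examples show that the radial condition cannot be dropped and that no rate faster than a power holds in general.

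*Mathematics Subject Classification.* 49J99, 37J51.

*Key words and phrases.* Turnpike property, good function, Aubry set, prevalence, random potential.

## 1. Introduction

This paper is concerned with the problem

$$\text{(P)}\qquad I^f(0,T,z)=\int_0^T f(z(t),z'(t))\,dt\to\min,\qquad z(0)=x,\quad z(T)=y,$$

where $z:[0,T]\to\mathbb R^n$ is absolutely continuous (a.c.) and $T$ is large. Following Zaslavski [15], we say that $f$ has the *turnpike property* if there is a compact set $H\subset\mathbb R^n$ with the following feature. For all $K,\varepsilon>0$ there are $l_0>l>0$ such that every solution $\nu$ of (P) with $|x|,|y|\le K$ and $T\ge 2l_0$ satisfies

$$\operatorname{dist}\big(H,\nu([\tau,\tau+l])\big)\le\varepsilon\tag{1.1}$$

for all $\tau\in[l_0,T-l_0]$. Here $\operatorname{dist}$ is the Hausdorff metric, so the arc must both stay near $H$ and fill it.

The main theorem of [15] establishes this property for a Baire generic integrand in the closure of a class $\mathfrak M$ of smooth, strictly convex integrands whose derivatives satisfy growth conditions. For a generic integrand of the larger space $\mathfrak A$ recalled below, a weak version, with an exceptional set of times, was obtained in [14]. The theory is developed further in [16, 17]. To our knowledge, the results known for general compact turnpikes give no estimate of $l$ and $l_0$, and they use smoothness to pass from the weak version to (1.1). Exponential estimates are known near nondegenerate steady states; see Trélat and Zuazua [12].

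Related results concern Tonelli Lagrangians on closed manifolds. Mañé [9] proved that the minimizing measure is unique for a generic potential, and Bernard [2] showed that this uniqueness is prevalent. Contreras and Paternain [4] proved that generically the Aubry set is the support of that measure. Recently Du, Su and Thieullen [6] showed that the Aubry set is a hyperbolic periodic orbit or equilibrium for an open dense set of $C^2$ potentials. This describes the limit set more finely than we do, but it is a topological statement, restricted to the $C^2$ topology and to Tonelli Lagrangians.

Our aim is to prove that the turnpike property holds with probability one and with polynomial rates, for potentials of any finite smoothness and for integrands that may be nonsmooth and nonconvex.

Write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $d(x,H)$ for the distance from a point to a set. Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ tending to infinity. Let $\mathfrak B$ be the set of Borel functions $f:\mathbb R^{2n}\to\mathbb R$ that are bounded on bounded sets and satisfy

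$$f(x,u)\ge\max\{\psi(|x|),\ \psi(|u|)|u|\}-a.\tag{1.2}$$

When a bounded potential is added to $f$, we enlarge $a$ if necessary. We measure the closeness of $g$ to $f$ by the inequality

$$|g-f|\le\eta(1+|f|)\quad\text{on }B_M\times\mathbb R^n.\tag{1.3}$$

The space $\mathfrak A=\mathfrak A_0$ of [15] consists of the continuous $f\in\mathfrak B$ that are convex in $u$ and satisfy the following condition.

**(A)** For all $M,\varepsilon>0$ there are $\Gamma,\delta>0$ such that $|f(x_1,u_1)-f(x_2,u_2)|\le\varepsilon\max_i f(x_i,u_i)$ whenever $|x_i|\le M$, $|u_i|\ge\Gamma$ and $|x_1-x_2|,|u_1-u_2|\le\delta$.

The sets defined by (1.3) form a base of neighborhoods of $f$ in $\mathfrak A$. In $\mathfrak A_q=\mathfrak A\cap C^q$ one also requires locally uniform closeness of the derivatives up to order $q$. These spaces are completely metrizable [15, Section 1].

A *curve* is an a.c. function on a compact interval with finite action $I^f$. A *loop* is a closed curve of positive duration $P$, extended periodically. Put

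$$\mu(f)=\inf\{P^{-1}I^f(0,P,\gamma):\ \gamma\text{ is a loop of period }P\}.$$

By (2.2) below, this is the minimal long-run average cost of [15]. A curve is an *$(f,\delta)$-solution* if its action exceeds the infimum in (P), for its own end points and duration, by at most $\delta$. A restriction of an $(f,\delta)$-solution is again one.

An a.c. function $v:[0,\infty)\to\mathbb R^n$ is *$(f)$-good* if $I^f(0,T,v)-T\mu(f)$ is bounded in $T$. Let $\Omega(v)$ be its set of limit points as $t\to\infty$. As in [15], $f$ has *Property B* if all $(f)$-good functions have the same set $\Omega(v)$.

**Definition.** An integrand $f\in\mathfrak B$ has the *stable turnpike property* if there is a compact set $H$ such that for every $K>0$ there is $M>K$, and for every $\varepsilon\in(0,1)$ there are $\delta,\eta\in(0,1)$ and $l_0>l>0$, for which the following holds. Let $g\in\mathfrak B$ satisfy (1.3), let $T\ge2l_0$, and let $\nu$ be a $(g,\delta)$-solution on $[0,T]$ with end points in $B_K$. Then $|\nu|\le M$, and (1.1) holds for $\tau\in[l_0,T-l_0]$. The range of $\tau$ extends down to $0$ if $d(\nu(0),H)\le\delta$, and up to $T-l$ if $d(\nu(T),H)\le\delta$.

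For $f\in\mathfrak A$ this contains the conclusion of Theorems 1.2 and 1.3 of [15].

For $R>0$ and $0<\lambda\le1/2$ put

$$D_R(f,\lambda)=\sup_{\substack{|x|,|u|\le R\\ 0<t\le\lambda}}\ \frac1t\Big[(1+t)f\Big(x,\frac u{1+t}\Big)+(1-t)f\Big(x,\frac u{1-t}\Big)-2f(x,u)\Big]^+ .$$

Our only regularity assumptions are the following, where $0<\alpha\le1$.

**(D)** For every $R$, $D_R(f,\lambda)\to0$ as $\lambda\to0$.

**(D$_\alpha$)** For every $R$, $D_R(f,\lambda)=O(\lambda^\alpha)$.

Condition (D) holds if $\partial f/\partial u$ exists and is continuous. Condition (D$_\alpha$) holds if this derivative is also locally $\alpha$-Hölder in $u$, locally uniformly in $x$. In particular, all integrands of $\mathfrak M$ satisfy (D$_1$). Both conditions are preserved by finite minima, and by adding a function that is independent of $u$ or positively homogeneous of degree one in $u$. For instance, $(|u|^2-1)^2+\sum|u_i|+V(x)$ satisfies (D$_1$) for every locally bounded Borel function $V$.

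**Theorem 1.1.** *Let $f\in\mathfrak B$ satisfy (D). Then $f$ has the stable turnpike property if and only if it has Property B.*

For $q\in\{0,1,\dots,\infty\}$ let $C^q_b$ be the space of $C^q$ functions on $\mathbb R^n$ whose derivatives of orders $0$ to $q$ are bounded. A Borel set $\mathcal G\subset C_b^q$ is *prevalent* [8] if there is a random element $\varphi_\xi$ of $C^q_b$, with compactly supported law, such that $\varphi_0+\varphi_\xi\in\mathcal G$ almost surely for every $\varphi_0\in C^q_b$. Prevalent sets are dense. The next theorem is our main result; its random potential is given explicitly in (5.1).

**Theorem 1.2.** *Let $f\in\mathfrak B$ and $q\in\{0,1,\dots,\infty\}$. There is a prevalent set $\mathcal G\subset C^q_b$ such that for each $\varphi\in\mathcal G$ the integrand $F=f+\varphi$ has the following properties.*

*(i) $F$ has Property B.*

*(ii) If $f$ satisfies (D), then $F$ has the stable turnpike property.*

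*(iii) Suppose that $q<\infty$ and $f$ satisfies (D$_\alpha$). Put*

$$p_1=q+n+4,\qquad p_2=q+2n+3,\qquad p_3=p_1\big(p_2+(p_2+1)/\alpha\big).$$

*Then for every $K>0$ there are $M$ and $C$, depending only on $F$ and $K$, such that the stable turnpike property holds with*

$$l\le C\varepsilon^{-p_1(p_2+1)},\qquad l_0\le C\varepsilon^{-p_3},\qquad \delta\ge\varepsilon^{p_1}/C,\qquad \eta\ge\varepsilon^{p_1+p_3}/C.\tag{1.4}$$

*Moreover, let $\delta,\eta\in[0,1]$ be arbitrary, let $g\in\mathfrak B$ satisfy (1.3) with $F$ in place of $f$, and let $\nu$ be a $(g,\delta)$-solution on $[0,T]$ with end points in $B_K$. If $m=\min\{\tau,\ \tau'-\tau,\ T-\tau'\}\ge1$, then*

$$\operatorname{dist}\big(H,\nu([\tau,\tau'])\big)\le C\big(m^{-1/p_3}+\delta^{1/p_1}+\eta^{1/(p_1+p_3)}\big).\tag{1.5}$$

**Theorem 1.3.** *For every integer $q\ge0$, the space $\mathfrak A_q$ contains a dense $G_\delta$ set all of whose elements have Property B and the stable turnpike property.*

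Example 1 shows that $\mathfrak A_q$ can be strictly larger than the space treated in [15]. Example 2 shows that (D) cannot be dropped from Theorem 1.1 or from Theorem 1.2(ii), even for integrands of $\mathfrak A$. Example 3 shows that, for $n=4$ and $q\ge6$, the exponent for $l$ in (1.4) cannot be smaller than $q-5$. So power rates are unavoidable, and their exponents must depend on $q$. We do not claim that our exponents are optimal.

Several ingredients come from earlier work. Replacing an arc by a cheap curve of prescribed duration is the strategy of [15]. Small changes of speed were used by Fathi [7] and by Davini and Siconolfi [5] to prove convergence of the Lax–Oleinik semigroup, and the obstruction in Example 2 is of the kind found by Barles and Souganidis [1]. The function $\pi$ below is, up to sign, the available storage of Willems [13]. The function $e$ and the set $H(f)$ are versions of Mather's barrier function and of the Aubry set [10]. Bochi and Zhang [3] used multiscale random series to prove prevalence in ergodic optimization, and Lemma 5.1 is a relative of the isolation lemma [11].

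## 2. Auxiliary results

Fix $f\in\mathfrak B$. For $K\ge1$ let $\mathcal N_K$ be the set of $g\in\mathfrak B$ with $g\le2|f|+1$ on $B_K\times B_{2K}$. Put

$$A=2|f(0,0)|+1,\qquad \Lambda_K=a+\sup_{B_K\times B_{2K}}(2|f|+1).$$

For $g\in\mathcal N_K$ we have $-a\le\mu(g)\le A$, and $g-\mu(g)\le\Lambda_K$ on $B_K\times B_{2K}$.

By (1.2) there is $c_1\ge a$ such that $g(x,u)\ge\psi(|x|)/2+|u|-c_1$ for all $g\in\mathfrak B$. Choose $R_0\ge1$ with $\psi(R_0)\ge4(A+c_1+1)$. Then

$$g(x,u)-\mu(g)\ge1+|u|\qquad(|x|\ge R_0,\ g\in\mathcal N_{R_0}).\tag{2.1}$$

Put $C_0=2R_0\Lambda_{R_0}$ and $R_1=R_0+C_0+1$. A *segment* is a straight curve of unit speed. Define

$$\pi^g(x)=\inf\{I^g(0,T,v)-T\mu(g):\ T\ge0,\ v(0)=x\},$$

$$\sigma^g(t_1,t_2,v)=I^g(t_1,t_2,v)-(t_2-t_1)\mu(g)-\pi^g(v(t_1))+\pi^g(v(t_2)).$$

The quantity $\sigma^g$ is additive under concatenation. We write $\sigma^g(v)$ for its value on the whole domain of a curve, and we omit the superscript when $g=f$.

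**Lemma 2.1.** *Let $K\ge R_0$ and $g\in\mathcal N_K$. Then $-C_0\le\pi^g\le0$ and $\sigma^g\ge0$. The function $\pi^g$ is $\Lambda_K$-Lipschitz on $B_K$, and a segment of length $r$ in $B_K$ has $\sigma^g\le2\Lambda_Kr$. A curve with end points in $B_K$ and $\sigma^g\le c$ lies in $B_{K+c+C_0}$.*

*Proof.* Taking $T=0$ gives $\pi^g\le0$. By (2.1), $I^g-T\mu(g)\ge0$ for a curve that avoids $B_{R_0}$. For any other curve, discard the parts before the first and after the last visit to $B_{R_0}$, and close the remainder by a segment. The discarded parts contribute nonnegative amounts to $I^g-T\mu(g)$. The resulting loop has a nonnegative total, to which the segment contributes at most $C_0$. Hence $\pi^g\ge-C_0$.

Concatenation in the definition of $\pi^g$ gives $\sigma^g\ge0$. Applied to segments, this yields the Lipschitz bound and then the bound for $\sigma^g$. We have also shown that every curve of duration $T$ satisfies

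$$I^g-T\mu(g)\ge-C_0,\qquad |I^g-T\mu(g)-\sigma^g|\le C_0.\tag{2.2}$$

Finally, by (2.1) and (2.2), each excursion outside $B_K$ of a curve with $\sigma^g\le c$ has length at most $c+C_0$. ∎

**Lemma 2.2.** *(i) Let $g\in\mathcal N_{R_0}$, $S\ge1$ and $0<\theta\le1$. There is a curve of duration $S$ with end points in $B_{R_0}$ and $\sigma^g\le4\theta$.*

*(ii) For every $K\ge R_0$ there is $M(K)>K$ with the following property. If $g\in\mathcal N_K$, then every $(g,1)$-solution $\nu$ of duration at least $3$ with end points in $B_K$ satisfies $\sigma^g(\nu)\le M(K)$ and $|\nu|\le M(K)$.*

*Proof.* (i) Take a loop $\gamma$ with mean action less than $\mu(g)+\theta/S$, and choose $s$ uniformly in a period. The mean of $\psi(|\gamma(s)|)$ is at most $A+1+a$. So each of the events $|\gamma(s)|>R_0$ and $|\gamma(s+S)|>R_0$ has probability at most $1/4$. The mean of $\sigma^g(s,s+S,\gamma)$ is less than $\theta$, so this quantity exceeds $4\theta$ with probability at most $1/4$. Some $s$ avoids all three events.

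(ii) Let $T$ be the duration of $\nu$. Take the curve from (i) with $S=T-2$ and $\theta=1$. Join it to the end points of $\nu$ by two affine pieces of duration $1$. Comparison with this curve gives $\sigma^g(\nu)\le c:=2(\Lambda_K+C_0)+5$. By Lemma 2.1 we may take $M(K)=K+c+C_0$. ∎

The *excess* of a loop of period $P$ is $I^f(0,P,\gamma)-P\mu(f)=\sigma(0,P,\gamma)$. Let $e(x)$ be the infimum of the excesses of the loops through $x$ with period at least $1$, and put

$$H(f)=\{x:e(x)=0\}.$$

By (2.1), a loop of period at least $1$ and excess less than $1$ meets $B_{R_0}$. It therefore lies in $B_{R_1}$. The same argument applies to each $g\in\mathcal N_{R_0}$, so

$$H(g)\subset B_{R_1}\qquad(g\in\mathcal N_{R_0}).\tag{2.3}$$

**Lemma 2.3.** *The function $e$ is continuous, and $H(f)$ is compact and nonempty. Every $(f)$-good function $v$ is bounded and satisfies $\Omega(v)\subset H(f)$. Every point of $H(f)$ belongs to $\Omega(v)$ for some $(f)$-good $v$.*

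*Proof.* Inserting a segment and its reverse into a loop shows that $e$ is locally Lipschitz.

For an integer $S$, Lemma 2.2(i) gives a curve of duration $S$ with $\sigma\le4/S$. It lies in $B_{R_0+C_0+4}$. Two of its values at integer times are at distance $O(S^{-1/n})$. Closing the arc between them by a segment shows that $\inf e=0$. Since $\{e<1\}\subset B_{R_1}$, the set $H(f)$ is nonempty and compact.

By (2.2), $v$ is good exactly when $\sigma(0,T,v)$ is bounded. In that case

$$\sup_{t_2>t_1}\sigma(t_1,t_2,v)\to0\quad\text{as }t_1\to\infty.\tag{2.4}$$

By (2.1), a good function visits $B_{R_0}$ at arbitrarily large times, so it is bounded by Lemma 2.1. If $y\in\Omega(v)$, take late arcs of duration at least $1$ with both ends near $y$, and close them through $y$ by segments. This gives $e(y)=0$.

Conversely, if $e(h)=0$, a concatenation of loops through $h$ with summable excesses and periods at least $1$ is good and has $h$ as a limit point. ∎

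**Lemma 2.4.** *For every $R\ge R_0$ there is $c(R)\ge1$ such that every curve in $B_R$ satisfies*

$$|v(t_2)-v(t_1)|\le\sigma(t_1,t_2,v)+c(R)(t_2-t_1).$$

*Proof.* By (1.2), $f-\mu(f)\ge(\Lambda_R+1)|u|-c(R)$ for some $c(R)\ge 1$. Integrate, and use the Lipschitz bound for $\pi$. ∎

The cost of avoiding a ball is measured by

$$\kappa(x,r)=\mu\big(f+\mathbf 1_{B(x,r)}\big)-\mu(f)\in[0,1].$$

We shall use three nondecreasing functions:

$$\kappa_*(r)=\inf_{h\in H(f)}\kappa(h,r),\qquad \kappa^*(r)=\sup_x\kappa(x,r),$$

$$\beta(r)=\inf\big(\{1\}\cup\{e(x):d(x,H(f))>r\}\big).$$

By Lemma 2.3 and the inclusion $\{e<1\}\subset B_{R_1}$, we have $\beta(r)>0$ for $r>0$.

**Lemma 2.5.** *A curve of duration $T$ that avoids $B(x,r)$ has $\sigma\ge\kappa(x,r)T-2C_0$. If $\kappa(x,r)>0$, then $B(x,r)$ meets $\Omega(v)$ for every $(f)$-good $v$, and hence meets $H(f)$.*

*Proof.* The integrand $g=f+\mathbf 1_{B(x,r)}$ belongs to $\mathcal N_{R_0}$, and $I^g=I^f$ along the curve. The first assertion follows from (2.2) for $g$ and for $f$. If $\kappa(x,r)>0$, it shows that a good function visits the ball at arbitrarily large times. Now apply Lemma 2.3. ∎

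**Lemma 2.6.** *The integrand $f$ has Property B if and only if $\kappa_*(r)>0$ for all $r>0$.*

*Proof.* If $\kappa_*>0$, then Lemmas 2.3 and 2.5 give $\Omega(v)=H(f)$ for every good $v$.

Conversely, assume Property B. By Lemma 2.3, $\Omega(v)=H(f)$ for every good $v$. Suppose that $\kappa(h,r)=0$ for some $h\in H(f)$ and $r>0$. Apply Lemma 2.3 to $g=f+\mathbf 1_{B(h,r)}$ to get a $(g)$-good function $v$. Since $\mu(g)=\mu(f)$, (2.2) shows that $v$ is $(f)$-good and spends a finite total time in $B(h,r)$.

However, $h\in\Omega(v)$. By (2.4) and Lemma 2.4, each late visit to $B(h,r/3)$ is followed by a stay in $B(h,r)$ whose duration is bounded below. This is a contradiction.

Thus $\kappa(h,r)>0$ for all $h\in H(f)$ and $r>0$. If $\{h_i\}$ is a finite $r/2$-net in $H(f)$, then $\kappa_*(r)\ge\min_i\kappa(h_i,r/2)>0$. ∎

## 3. Structure of the proofs

By Lemma 2.5, an approximate solution fills $H(f)$ up to $\varepsilon$ in a time of order $1/\kappa_*(\varepsilon)$. It also comes within $2\rho$ of $H(f)$ in each time interval of length of order $1/\kappa^*(\rho)$. It remains to exclude excursions between such visits.

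In Section 4 we use (D) to join two points near $H(f)$, in any prescribed long time, by a curve with $\sigma=O(\rho)$. One such curve serves as a competitor, and a second closes the arc into a loop. The loop has excess $O(\rho)$, so it stays $\varepsilon$-close to $H(f)$ when $\rho$ is small compared with $\beta(\varepsilon)$. All parameters of the turnpike property are thus expressed through $\beta,\kappa_*,\kappa^*$ and $D_R$.

In Section 5 we bound $\beta,\kappa_*,\kappa^*$ from below for a random potential. Almost surely the following holds for all small bump functions: if subtracting a small multiple of the bump lowers $\mu$ by a prescribed amount, then adding the bump raises $\mu$ by the same amount. We use this fact twice. First, it gives at each scale a ball to which all cheap curves return in polynomial time. We then shorten an arbitrary cheap loop by cutting it at that ball. A second application, to the shortened loop, gives the bounds for $\beta$ and $\kappa_*$.

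## 4. Proof of Theorem 1.1

Assume that $f$ has Property B, and write $H=H(f)$.

**Lemma 4.1.** *There are constants $c_2,R_2$, depending only on $f$, with the following property. Let $0<\rho\le1$, and let $N,Q$ satisfy*

$$N\ge\frac{2(2C_0+3)}{\kappa^*(\rho)},\qquad Q\ge24N,\qquad N\,D_{R_2}\Big(f,\frac{12N}Q\Big)\le\rho.\tag{4.1}$$

*If $d(x_i,H)\le2\rho$ for $i=1,2$ and $Q'\ge Q$, then some curve from $x_1$ to $x_2$ has duration exactly $Q'$ and $\sigma\le c_2\rho$.*

*Proof.* Note that $N\ge6$. Choose $z$ with $\kappa(z,\rho)\ge\kappa^*(\rho)/2$, and $h_i\in H$ with $|x_i-h_i|\le2\rho$. Take loops $w_i$ with $w_i(0)=h_i$, period at least $1$ and excess less than $\rho/(Q'+1)$. They lie in $B_{R_1}$, and they have $\sigma\le\rho$ on every interval of length $Q'$. By Lemma 2.5 there are

$$t_1\in[Q'-2N-6,\ Q'-N-6],\qquad t_2\in[-N,0]$$

with $w_1(t_1),w_2(t_2)\in B(z,\rho)$.

Let $w$ be the concatenation of five pieces: the segment from $x_1$ to $h_1$, the arc $w_1|_{[0,t_1]}$, the segment from $w_1(t_1)$ to $w_2(t_2)$, the arc $w_2|_{[t_2,0]}$, and the segment from $h_2$ to $x_2$. This curve lies in $B_{R_1+2}$, and

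$$\sigma(w)\le c_3\rho,\qquad c_3=2+12\Lambda_{R_1+2}.$$

Its duration is $S=Q'-\Delta$ with $0\le\Delta\le3N$. In particular $S\ge Q'/2$. If $\Delta=0$ we are done, so let $\Delta>0$.

By (2.2) and the inequality $f\ge|u|-c_1$,

$$\int_0^S|w'|\le(A+c_1+c_3+C_0)S.$$

Put $R_2=\max\{R_1+2,\ 2(A+c_1+c_3+C_0)\}$. There is a measurable set $E\subset[0,S]$ of measure $S/2$ on which $|w'|\le R_2$. Let $\lambda=2\Delta/S$, so that $\lambda\le12N/Q\le1/2$, and define

$$\Theta_\pm(t)=\int_0^t(1\pm\lambda\mathbf 1_E(s))\,ds,\qquad w_\pm=w\circ\Theta_\pm^{-1}.$$

The maps $\Theta_\pm$ are bi-Lipschitz. The curves $w_\pm$ join $x_1$ to $x_2$ and have durations $S\pm\Delta$. A change of variables gives

$$\sigma(w_+)+\sigma(w_-)-2\sigma(w)=\int_E\Big[(1+\lambda)f\Big(w,\frac{w'}{1+\lambda}\Big)+(1-\lambda)f\Big(w,\frac{w'}{1-\lambda}\Big)-2f(w,w')\Big]dt.$$

The right side is at most $\Delta D_{R_2}(f,\lambda)\le3\rho$. Since $\sigma(w_-)\ge0$, the curve $w_+$ has the required properties, with $c_2=2c_3+3$. ∎

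**Proposition 4.2.** *Let $K\ge R_0$, $M_1=M(K)$ and $M=M(M_1)$. There is $c>0$, depending only on $f$ and $K$, with the following property. Let $\varepsilon\in(0,1)$ and*

$$0<\rho\le\frac{\beta(\varepsilon)}{2c_2+2},\qquad N=\frac{2(M+2C_0+3)}{\kappa^*(\rho)},\qquad l=\frac{M+2C_0+1}{\kappa_*(\varepsilon)},$$

*and let $Q$ satisfy (4.1). Then the requirements of the stable turnpike property hold with this $l$ and with*

$$l_0=Q+2N+l,\qquad\delta=\rho/4,\qquad\eta=c\rho/l_0.$$

*Proof.* Let $g,T,\nu$ be as in the definition, with $\eta\le1/2$. Then $g\in\mathcal N_K$, so $|\nu|\le M_1$ by Lemma 2.2. Let $J\subset[0,T]$ be any interval of length $l_0$.

*Step 1: $\nu|_J$ is an $(f,\rho)$-solution.* Here $C$ denotes constants depending only on $f$ and $K$, and all actions are taken over $J$. Let $w$ be an $(f,\rho/4)$-solution on $J$ with the same end points as $\nu|_J$. Lemma 2.2 and (2.2) give $|w|\le M$ and $I^f(w)\le Cl_0$. By (1.3) and the inequality $|f|\le f+2a$,

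$$(1-\eta)I^f(\nu)\le I^g(\nu)+C\eta l_0\le I^g(w)+\delta+C\eta l_0\le I^f(w)+\delta+C\eta l_0.$$

It follows that $I^f(\nu)\le Cl_0$, and then that $I^f(\nu)\le I^f(w)+\rho/4+C\eta l_0$. This proves the claim if $c$ is small. By Lemma 2.2 again,

$$\sigma(\nu|_J)\le M.\tag{4.2}$$

*Step 2: filling.* Each interval of length $l$ in $[0,T]$ lies in some $J$. By (4.2) and Lemma 2.5, on such an interval $\nu$ meets $B(h,\varepsilon)$ for every $h\in H$.

*Step 3: no excursions.* Call a time $s$ *marked* if $d(\nu(s),H)\le2\rho$. Choose $z$ with $\kappa(z,\rho)\ge\kappa^*(\rho)/2$. By Lemma 2.5, the ball $B(z,\rho)$ meets $H$, and $\nu$ visits it during every interval of length $N$. So every such interval contains a marked time.

Let $s_1,s_2\in J$ be marked, with $s_2-s_1\ge Q$. Comparing $\nu|_{[s_1,s_2]}$ with the curve of the same duration given by Lemma 4.1, we get

$$\sigma(s_1,s_2,\nu)\le(c_2+1)\rho.$$

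Apply Lemma 4.1 again to return from $\nu(s_2)$ to $\nu(s_1)$. We obtain a loop of period at least $1$ and excess at most $(2c_2+1)\rho<\beta(\varepsilon)$. By the definition of $\beta$,

$$d(\nu(t),H)\le\varepsilon\qquad(s_1\le t\le s_2).\tag{4.3}$$

Given $t\in[N,T-N]$, choose $J$ containing $t$ at distance at least $N$ from both of its ends. Take marked times $s_1,s_2$ within $N$ of these ends. Then $s_1\le t\le s_2$ and $s_2-s_1\ge Q$, so $d(\nu(t),H)\le\varepsilon$.

If $d(\nu(0),H)\le\delta$, then $0$ is marked, and (4.3) with $J=[0,l_0]$ and $s_1=0$ covers $t\in[0,N]$. The right end is treated in the same way. Since $l_0\ge N+l$, these facts and Step 2 give (1.1) in all the required ranges. ∎

*Proof of Theorem 1.1.* Under Property B, the functions $\beta$, $\kappa_*$ and $\kappa^*$ are positive. Condition (D) provides a number $Q$ satisfying (4.1). Proposition 4.2 then gives the stable turnpike property.

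Conversely, suppose that $f$ has the stable turnpike property with a set $H$, and let $v$ be good. It is bounded. By (2.4), for each $\delta>0$ all its sufficiently late arcs are $(f,\delta)$-solutions. So, for each $\varepsilon$, (1.1) holds for $v$ and all large $\tau$. Hence $\Omega(v)=H$. ∎

## 5. Proof of Theorem 1.2

Fix $\chi\in C^\infty(\mathbb R^n)$ with $0\le\chi\le1$, equal to $1$ on $B_{2n}$ and supported in $B_{3n}$. For $k\ge1$ and $z\in Z_k=2^{-k}\mathbb Z^n$ put $\chi_{k,z}(x)=\chi(2^k(x-z))$. Let $i_k=(q+1)k$ if $q<\infty$, and $i_k=k^2$ if $q=\infty$. Define

$$\varphi_\xi=\sum_{k\ge1}\ \sum_{z\in Z_k}2^{-i_k}\exp(-|z|)\,\xi_{k,z}\,\chi_{k,z},\tag{5.1}$$

where the $\xi_{k,z}$ are independent and uniformly distributed in $[0,1]$.

For fixed $k$, the supports of the $\chi_{k,z}$ have overlap bounded in terms of $n$. So the series converges in $C^q_b$, uniformly in $\xi$. The map $\xi\mapsto\varphi_\xi$ is therefore continuous on a compact product of intervals, and the law of $\varphi_\xi$ has compact support. Also, each neighborhood of $0$ contains $\varphi_\xi$ with positive probability.

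Put

$$b_k=2^{-i_k-(n+1)k},\qquad m_k=i_k+(n+3)k,\qquad\theta_k=2^{-(n+1)k}b_k,\qquad\theta_k'=2^{-m_k}\theta_{m_k}.$$

Let $\mathcal G$ be the set of $\varphi\in C_b^q$ for which $F=f+\varphi$ has the following property.

**Property R.** For every integer $R\ge1$, all sufficiently large $k$, all $z\in Z_k\cap B_R$ and both values $\theta\in\{\theta_k,\theta'_k\}$,

$$\mu(F)-\mu(F-b_k\chi_{k,z})\ge\theta\quad\Longrightarrow\quad\mu(F+\chi_{k,z})-\mu(F)\ge\theta.\tag{5.2}$$

Since $\mu(f+\varphi)$ is $1$-Lipschitz in $\varphi$ for the supremum norm, $\mathcal G$ is a Borel set.

**Lemma 5.1.** *For every $\varphi_0\in C_b^q$, almost surely $\varphi_0+\varphi_\xi\in\mathcal G$.*

*Proof.* Fix $k$, $z\in Z_k\cap B_R$ and $\theta$, and condition on all coefficients except $\xi_{k,z}$. Then $F=F_0+y\chi_{k,z}$, where $F_0$ is fixed and $y$ is uniform in $[0,2^{-i_k}\exp(-|z|)]\subset[0,1]$. The function $\Gamma(y)=\mu(F_0+y\chi_{k,z})$ is nondecreasing on $\mathbb R$.

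Suppose that (5.2) fails at two values $y,y'\in[0,1]$ with $y'-y\ge b_k$. Then $[y'-b_k,y']\subset[y,y+1]$, and so

$$\theta>\Gamma(y+1)-\Gamma(y)\ge\Gamma(y')-\Gamma(y'-b_k)\ge\theta,$$

which is impossible. Thus the set of failures has diameter at most $b_k$. Its probability is at most

$$b_k2^{i_k}\exp(R)=2^{-(n+1)k}\exp(R).$$

For fixed $R$ there are $O(2^{nk})$ pairs $(z,\theta)$ at level $k$. The Borel–Cantelli lemma completes the proof. ∎

So $\mathcal G$ is prevalent. Fix $\varphi\in\mathcal G$. In the rest of this section, the objects of Sections 2 and 4 refer to $F=f+\varphi$, and $H=H(F)$.

**Lemma 5.2.** *For all large $k$ there is a point $z$ with $\kappa(z,3n2^{-k})\ge\theta_k$.*

*Proof.* Since $H\ne\emptyset$, there is a loop $\gamma$ of period at least $1$ and excess at most $\theta_k$. It lies in $B_{R_1}$, and its mean action is at most $\mu(F)+\theta_k$.

The $O(2^{nk})$ functions $\chi_{k,z}$ with $z\in Z_k\cap B_{R_1+n}$ have sum at least $1$ on $B_{R_1}$. So for large $k$ one of them has mean at least $2\cdot2^{-(n+1)k}$ along $\gamma$. Testing with $\gamma$, we get

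$$\mu(F-b_k\chi_{k,z})\le\mu(F)+\theta_k-2\theta_k.$$

Now apply (5.2) and the inequality $\chi_{k,z}\le\mathbf 1_{B(z,3n2^{-k})}$. ∎

**Lemma 5.3.** *For all large $k$ and all $x$, if $e(x)<2^{-m_k}$, then $\kappa(x,4n2^{-k})\ge\theta'_k$.*

*Proof.* Write $m=m_k$. Let $\gamma$ be a loop with $\gamma(0)=x$, period $P\ge1$ and excess less than $2^{-m}$. It lies in $B_{R_1}$.

We first replace $\gamma$ by a loop of controlled period. Let $B^*$ be the ball of radius $3n2^{-m}$ given by Lemma 5.2 at level $m$, and put $N=(2C_0+2)/\theta_m$. By Lemma 2.5, every curve of duration $N$ with $\sigma\le1$ meets $B^*$.

If $P\le2N+1$, put $\tilde\gamma=\gamma$. Otherwise the interval $[-N,N+1]$ is shorter than a period, so $\sigma(-N,N+1,\gamma)<2^{-m}$. There are then $t_-\in[-N,0]$ and $t_+\in[1,N+1]$ with $\gamma(t_\pm)\in B^*$. Let $\tilde\gamma$ be the arc $\gamma|_{[t_-,t_+]}$ closed by a segment. This segment has length at most $6n2^{-m}\le1$.

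In both cases $\tilde\gamma$ contains the arc $\gamma|_{[0,1]}$. Its period satisfies $\tilde P\le3N$, and its excess is at most $(1+12n\Lambda_{R_1})2^{-m}$.

Let $z\in Z_k$ be a lattice point nearest to $x$. Then $z\in B_{R_1+n}$ and

$$\mathbf 1_{B(x,2^{-k})}\le\chi_{k,z}\le\mathbf 1_{B(x,4n2^{-k})}.\tag{5.3}$$

We have $\sigma(0,1,\gamma)<2^{-m}\le2^{-k-1}$. By Lemma 2.4, $\gamma(t)\in B(x,2^{-k})$ for $0\le t\le2^{-k-1}/c(R_1)$. Since $b_k2^{-k}=2^{k-m}$, it follows that

$$I^{F-b_k\chi_{k,z}}(0,\tilde P,\tilde\gamma)-\tilde P\mu(F)\le\Big(1+12n\Lambda_{R_1}-\frac{2^{k-1}}{c(R_1)}\Big)2^{-m}.$$

For all large $k$, independently of $x$, the right side is at most $-3(2C_0+2)2^{-m}$. Dividing by $\tilde P\le3N$, we obtain

$$\mu(F)-\mu(F-b_k\chi_{k,z})\ge2^{-m}\theta_m=\theta'_k.$$

The lemma now follows from (5.2) and (5.3). ∎

*Proof of Theorem 1.2.* Lemma 5.3 applies to every $x\in H$. Together with Lemma 2.5, it also shows that $e(x)<2^{-m_k}$ implies $d(x,H)\le4n2^{-k}$. So for all large $k$,

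$$\kappa_*(4n2^{-k})\ge\theta'_k,\qquad\beta(4n2^{-k})\ge2^{-m_k},\qquad\kappa^*(3n2^{-k})\ge\theta_k.\tag{5.4}$$

Assertion (i) follows from Lemma 2.6. Since $D_R(F,\cdot)=D_R(f,\cdot)$, assertion (ii) follows from Theorem 1.1.

Now let $q<\infty$ and assume (D$_\alpha$). Then

$$m_k=p_1k,\qquad\theta_k=2^{-p_2k},\qquad\theta'_k=2^{-p_1(p_2+1)k}.$$

By (5.4) and monotonicity, there is $c'>0$ such that for all $r\in(0,1]$,

$$\beta(r)\ge c'r^{p_1},\qquad\kappa^*(r)\ge c'r^{p_2},\qquad\kappa_*(r)\ge c'r^{p_1(p_2+1)}.$$

Apply Proposition 4.2 with $\rho=c'\varepsilon^{p_1}/(2c_2+2)$. Then $N=O(\rho^{-p_2})$ and $l=O(\varepsilon^{-p_1(p_2+1)})$. By (D$_\alpha$), condition (4.1) holds with $Q=C'N(N/\rho)^{1/\alpha}$ for a large constant $C'$. Thus $Q=O(\varepsilon^{-p_3})$. Since $p_3\ge p_1(p_2+1)$, this proves (1.4).

To prove (1.5), put

$$\varepsilon=C''\big(m^{-1/p_3}+\delta^{1/p_1}+\eta^{1/(p_1+p_3)}\big)$$

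with $C''$ large. Suppose that $\varepsilon<1$. By (1.4), the given $\delta$ and $\eta$ are admissible for this $\varepsilon$, and $l<l_0\le m$. So $[\tau,\tau']$ is a union of intervals of length $l$ to which (1.1) applies, and the left side of (1.5) is at most $\varepsilon$. If $\varepsilon\ge1$, the left side is at most $M+R_1\le(M+R_1)\varepsilon$, by Lemma 2.2 and (2.3). ∎

## 6. Proof of Theorem 1.3

Let $\mathcal D$ be the set of integrands in $\mathfrak A_q$ that satisfy (D) and have Property B.

**Lemma 6.1.** *The set $\mathcal D$ is dense in $\mathfrak A_q$.*

*Proof.* If $q\ge1$, every element of $\mathfrak A_q$ satisfies (D). Let $q=0$ and $f\in\mathfrak A$. Take an even smooth probability density $\zeta$ supported in $B_1$, and put

$$f_r(x,u)=\int f(x,u-ry)\,\zeta(y)\,dy\qquad(0<r\le1).$$

This function is continuous and convex in $u$. Its derivative in $u$ is continuous, so it satisfies (D). Jensen's inequality gives $f_r\ge f$, and hence (1.2).

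In (A) we may take $\varepsilon<1$, and $\Gamma$ so large that $f\ge0$ for $|u|\ge\Gamma$. Bounding the maximum in (A) by the sum and integrating, we get (A) for $f_r$, with $2\varepsilon$ and $\Gamma+1$. So $f_r\in\mathfrak A$. Condition (A) also gives

$$f\le f_r\le f/(1-\varepsilon)\qquad(|x|\le M,\ |u|\ge\Gamma+1,\ r\le\delta).$$

Together with locally uniform convergence, this shows that $f_r\to f$ in $\mathfrak A$.

Thus, for every $q$, the integrands satisfying (D) are dense in $\mathfrak A_q$. Let $f$ be one of them. Since $\varphi_\xi$ is nonnegative and bounded, $f+\varphi_\xi\in\mathfrak A_q$. This integrand satisfies (D). It has Property B almost surely, and it lies in any given neighborhood of $f$ with positive probability. ∎

*Proof of Theorem 1.3.* Let $G\in\mathcal D$ and let $j\ge2$ be an integer. By Theorem 1.1, $G$ has the stable turnpike property. Apply it with $\varepsilon=1/j$ and $K=R_1+1$, where $R_1$ is the constant of Section 2 for $G$. Let $U(G,j)$ be the interior in $\mathfrak A_q$ of the corresponding neighborhood (1.3).

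Let $g\in U(G,j)$ and let $v$ be $(g)$-good. By (2.3) and Lemma 2.3, $v$ eventually stays in $B_K$. By (2.4), its late arcs are $(g,\delta)$-solutions. Hence

$$\operatorname{dist}(\Omega(v),H(G))\le1/j.$$

It follows that every element of the set

$$\mathcal F'=\bigcap_{j\ge2}\ \bigcup_{G\in\mathcal D}U(G,j)$$

has Property B. This is a $G_\delta$ set containing $\mathcal D$.

For $f\in\mathfrak A$, the function $s\mapsto sf(x,u/s)$ is convex on $(0,\infty)$. So the supremum over $t$ in the definition of $D_R(f,\lambda)$ is attained at $t=\lambda$, and $D_R(f,\lambda)$ is continuous in $f$. The set of integrands satisfying (D) is therefore the $G_\delta$ set

$$\mathcal F''=\bigcap_{R,j\in\mathbb N}\ \bigcup_{0<\lambda\le1/2}\{f\in\mathfrak A_q:D_R(f,\lambda)<1/j\}.$$

The $G_\delta$ set $\mathcal F'\cap\mathcal F''$ contains $\mathcal D$, so it is dense. By Theorem 1.1, all its elements have the stable turnpike property. ∎

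## 7. Examples

**Example 1.** Let $n=2$, $\psi(t)=t$, $a=1$ and $f(x,u)=|x|^2+u_1^2+u_2^4$. Then $f\in\mathfrak A_q$ for all $q$. We show that $f$ is not in the closure of $\mathfrak M$.

By the definition in [15], each $g\in\mathfrak M$ satisfies

$$g(0,u)\ge\phi_0(|u|)-C,\qquad|\partial g/\partial u(0,u)|\le C(1+\phi_0(|u|))$$

for some increasing $\phi_0$ and some $C$. Suppose that $|g-f|\le(1+f)/2$ at $x=0$. Taking $u=(t,0)$ gives $\phi_0(t)=O(t^2)$. The bound on the derivative then gives $g(0,(0,t))=O(t^3)$. This contradicts $g(0,(0,t))\ge(t^4-1)/2$.

**Example 2.** Identify $\mathbb R^2$ with $\mathbb C$, and put

$$W(x)=\big||x|^2-1\big|,\qquad f(x,u)=30|u-ix|+|u-ix|^2+W(x).$$

This integrand belongs to $\mathfrak A$ for $\psi(t)=t/2$ and $a=2$, and it is uniformly convex in $u$. We show that *for every $\varphi\in C^1_b$ with $|\nabla\varphi|\le1/2$, the integrand $F=f+\varphi$ has Property B but does not have the turnpike property.*

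Let $\bar\varphi(r)$ be the mean of $\varphi$ on the circle of radius $r$. Put $\mu_0=\bar\varphi(1)$ and

$$\Phi(x)=\frac1{2\pi}\int_0^{2\pi}(t-\pi)\,\varphi(e^{it}x)\,dt.$$

Then $\Phi$ is bounded, $|\nabla\Phi|\le1$, and $\nabla\Phi(x)\cdot ix=\varphi(x)-\bar\varphi(|x|)$. Also $|\bar\varphi(|x|)-\mu_0|\le W(x)/2$. For a curve written as $v(t)=e^{it}y(t)$, we obtain

$$29|y'|+\tfrac12W(y)\le F(v,v')-\mu_0-(\Phi\circ v)'\le31|y'|+|y'|^2+\tfrac32W(y).\tag{7.1}$$

Hence $\mu(F)=\mu_0$. Along a good function, $y$ has finite variation and converges to a point of the unit circle. This gives Property B. The curve $e^{it}$ solves (P) on every interval, so the only possible turnpike is the unit circle.

Let $T\in\pi+2\pi\mathbb N$. By Tonelli's theorem, some loop $\nu$ minimizes the action among all loops of period $T$. Periodicity means that $y(T)=-y(0)$. By (7.1), the choice $y(t)=\max\{1-t,-1\}$ has excess at most $66$. A loop of period $T$ that stays in $\{|x|\ge3/4\}$ has excess at least $29\cdot3\pi/4>68$. So $\nu$ passes through a point with $|x|<3/4$. Since $\int_0^T|y'|\le66/29$, we also have $|\nu|\le4$.

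Every time shift of $\nu$ solves (P) on $[0,T]$ for its own end points. Choose the shift so that $|\nu(T/2)|<3/4$. Since $T$ can be arbitrarily large, the turnpike property fails.

**Example 3.** Identify $\mathbb R^4$ with $\mathbb C^2$, and fix an integer $b\ge1$. Choose a unit vector $\omega\in\mathbb R^2$ such that

$$|\omega\cdot j|\ge c|j|^{-b}\ \text{ for all }j\in\mathbb Z^2\setminus\{0\},\qquad|\omega\cdot j|\le C|j|^{-b}\ \text{ for infinitely many }j.$$

It suffices that the continued fraction denominators of $\omega_2/\omega_1$ satisfy $q_{k+1}\asymp q_k^b$. Put

$$V(x)=(i\omega_1x_1,i\omega_2x_2),\qquad W(x)=\big||x_1|^2-1\big|+\big||x_2|^2-1\big|,$$

$$f(x,u)=|u-V|^2+\big(|u|^2|V|^2-(u\cdot V)^2\big)^{1/2}+W.$$

Then $f\in\mathfrak A$ for $\psi(t)=t/2$ and $a=3$, and $f$ satisfies (D$_1$). We show that *if $\varphi$ is small in $C_b^{b+5}$ and $F=f+\varphi$ has the turnpike property, then the turnpike is the torus $\mathbb T=\{W=0\}$, and $l\ge c\varepsilon^{-b}$ along a sequence $\varepsilon\to0$.*

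Choose $\mu_0$, with $|\mu_0|\le\sup|\varphi|$, so that $s=(1+\varphi-\mu_0)^{1/2}$ has mean $1$ on $\mathbb T$. Solve $V\cdot\nabla\Phi=2(s-1)$ on $\mathbb T$ by Fourier series. The coefficients of $\Phi$ are $O(\|\varphi\|_{C^{b+5}}|j|^{-5})$, so $\Phi$ is small in $C^2(\mathbb T)$. Extend it to a $C^2$-small function supported in $\{W<1/2\}$.

On $\{W\le1/2\}$ put $\hat V=V/|V|$ and write $u=\lambda\hat V+u^\perp$, with $u^\perp$ orthogonal to $V$. The middle term of $f$ equals $|V||u^\perp|$, which is at least $|\nabla\Phi\cdot u^\perp|$. Minimizing over $\lambda$ gives

$$F-\mu_0-\nabla\Phi\cdot u\ge W+Z,\qquad Z=\varphi-\mu_0-\nabla\Phi\cdot V-\tfrac14(\nabla\Phi\cdot\hat V)^2.$$

The function $Z$ vanishes on $\mathbb T$ and has a small gradient, so $|Z|\le W$ on $\{W\le1/2\}$. Outside this set, $\Phi=0$ and $|\varphi-\mu_0|\le W$. Thus $F-\mu_0-\nabla\Phi\cdot u\ge0$ everywhere, with equality for $x\in\mathbb T$ and $u=s(x)V(x)$.

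Consequently a solution of $\nu'=s(\nu)V(\nu)$ in $\mathbb T$ solves (P) on every interval. It is a time change of an irrational linear flow, so $\Omega(\nu)=\mathbb T$. The turnpike must therefore be $\mathbb T$.

Take $j$ with $|\omega\cdot j|\le C|j|^{-b}$, and put $\varepsilon=1/|j|$. Consider the angle $j_1\arg x_1+j_2\arg x_2$ modulo $2\pi$. Its values at two $\varepsilon$-close points of $\mathbb T$ differ by at most $\pi/2$. Since $s\le2$, it varies by at most $2l|\omega\cdot j|$ along an arc of $\nu$ of duration $l$. So (1.1) forces $2l|\omega\cdot j|\ge\pi$, that is, $l\ge c\varepsilon^{-b}$.

Every prevalent set meets this open set of potentials. Taking $b=q-5$, we see that the exponent for $l$ in Theorem 1.2(iii) cannot be smaller than $q-5$ when $n=4$. Since $b$ is arbitrary, no exponent independent of $f$ is valid for $q=\infty$.

## References

1. G. Barles and P. E. Souganidis, *On the large time behavior of solutions of Hamilton–Jacobi equations*, SIAM J. Math. Anal. 31 (2000), 925–939.
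2. P. Bernard, *On the number of Mather measures of Lagrangian systems*, Arch. Ration. Mech. Anal. 197 (2010), 1011–1031.
3. J. Bochi and Y. Zhang, *Ergodic optimization of prevalent super-continuous functions*, Int. Math. Res. Not. (2016), 5988–6017.
4. G. Contreras and G. P. Paternain, *Connecting orbits between static classes for generic Lagrangian systems*, Topology 41 (2002), 645–666.
5. A. Davini and A. Siconolfi, *A generalized dynamical approach to the large time behavior of solutions of Hamilton–Jacobi equations*, SIAM J. Math. Anal. 38 (2006), 478–502.
6. J. Du, X. Su and P. Thieullen, *$C^2$-generic periodicity and hyperbolicity of Aubry sets*, arXiv:2612.20702 (2026).
7. A. Fathi, *Sur la convergence du semi-groupe de Lax–Oleinik*, C. R. Acad. Sci. Paris Sér. I Math. 327 (1998), 267–270.
8. B. R. Hunt, T. Sauer and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. 27 (1992), 217–238.
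9. R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity 9 (1996), 273–310.
10. J. N. Mather, *Variational construction of connecting orbits*, Ann. Inst. Fourier 43 (1993), 1349–1386.
11. K. Mulmuley, U. V. Vazirani and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica 7 (1987), 105–113.
12. E. Trélat and E. Zuazua, *The turnpike property in finite-dimensional nonlinear optimal control*, J. Differential Equations 258 (2015), 81–114.
13. J. C. Willems, *Dissipative dynamical systems. I. General theory*, Arch. Rational Mech. Anal. 45 (1972), 321–351.
14. A. J. Zaslavski, *Dynamic properties of optimal solutions of variational problems*, Nonlinear Anal. 27 (1996), 895–932.
15. A. J. Zaslavski, *Turnpike property for extremals of variational problems with vector-valued functions*, Trans. Amer. Math. Soc. 351 (1999), 211–231.
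16. A. J. Zaslavski, *Turnpike Properties in the Calculus of Variations and Optimal Control*, Springer, New York, 2006.
17. A. J. Zaslavski, *The structure of extremals of autonomous variational problems with vector-valued functions*, Differential Integral Equations 19 (2006), 1177–1200.
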